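# Continuity of Posterior Revision Uniformly in the Horizon: A Criterion and Sharp Moduli

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If outcome distributions are continuous in total variation, the distribution of a Bayesian's posterior after one observation is weakly continuous in her prior (Feldman, 1991). We ask when this continuity is uniform over all horizons, adaptive policies and stopping rules. We give a sufficient condition on Hellinger distances. It is also necessary for total variation continuous models with a compact action space, under a nondegeneracy assumption that is vacuous when there are finitely many actions. We then find the optimal modulus when the parameter space is bounded and finite-dimensional and, for each action, Hellinger distance is uniformly comparable to a multiple of the distance between parameters. Moving the prior by $\delta$ in the Kantorovich metric moves the distribution of the posterior by $O(\delta\sqrt{\log(1/\delta)})$ if the total information is fixed in advance, and by $O(\delta\sqrt{\log(1/\delta)\log\log(1/\delta)})$ under arbitrary policies. A single model with three outcomes attains both rates.

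## 1. INTRODUCTION

In Bayesian dynamic programming the state is a belief about a parameter $\theta\in\Theta$. An action $x\in X$ produces an outcome with distribution $\Psi(\theta,x)$, and so turns a prior $\mu$ into a random posterior with distribution $\varphi(\mu,x)$. Feldman (1991, Theorem 3.2) proved that $\varphi$ is weakly continuous when $\Psi$ is continuous in total variation. That theorem concerns one period, whereas models of learning usually run for a long, random or infinite time. This paper studies when a small error in the prior has a small effect on the distribution of beliefs, however long the agent experiments and whatever policy she follows.

The one-period theory has been extended considerably. Weak continuity for a hidden state that evolves over time is proved by Feinberg, Kasyanov and Zgurovsky (2016, 2022) and Kara, Saldi and Yüksel (2019). Lipschitz estimates are given by Kara and Yüksel (2022) and Demirci, Kara and Yüksel (2025). The last of these is the closest quantitative work. In its Theorem 2.4 the Bayes update contributes a factor $1+3L$, when the state space has diameter one and the outcome distribution is $L$-Lipschitz in total variation. Such estimates are uniform in time when the motion of the hidden state is sufficiently contracting. A fixed parameter supplies no contraction, and the bounds then grow with the number of observations. Sprungk (2020) gives local Lipschitz bounds for fixed data. For large samples, Owhadi and Scovel (2017) show that inference is not robust to the prior when the distribution of the data is held fixed, and Acemoglu, Chernozhukov and Yildiz (2016) show that asymptotic agreement is fragile. Here, as in dynamic programming, the data follow the agent's own predictive distribution.

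We prove two theorems, for which we know no earlier counterpart. Theorem 3.1 gives a condition under which the maps from priors to distributions of posteriors are equicontinuous over all policies. The condition is necessary when $X$ is compact, $\Psi$ is total variation continuous, and a nondegeneracy assumption holds. With finitely many actions and connected $\Theta$, it says that each action either identifies $\theta$ or is uninformative. Theorem 3.2 treats bounded finite-dimensional models in which Hellinger distance is uniformly comparable to an action-dependent multiple of the distance between parameters. For this class the best modulus of continuity is of order $\delta\sqrt{\log(1/\delta)}$ when the total information is fixed in advance. Allowing arbitrary policies costs a further factor of exactly the order $\sqrt{\log\log(1/\delta)}$.

The proofs couple two learning processes and charge each disagreement between their histories only in proportion to the uncertainty that remains. Long experiments make disagreement more likely, but they also leave less uncertainty. Several classical tools are used: the Hellinger process (Jacod and Shiryaev, 2003, Chapters IV and V), separation of Hellinger balls (Le Cam, 1973; Birgé, 1983), square-root supermartingales (Walker, 2004), and the comparison of prior masses familiar from posterior contraction (Ghosal, Ghosh and van der Vaart, 2000).

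Section 2 fixes notation. Section 3 states the theorems and gives the examples that establish sharpness. Section 4 proves the theorems from four lemmas, whose proofs are in the Appendix. Section 5 discusses applications and limitations.

## 2. DEFINITIONS AND NOTATION

For a metric space $S$, $\mathcal P(S)$ is the set of Borel probability measures, $\Rightarrow$ is weak convergence, $\delta_s$ is the point mass at $s$, and $B(s,r)$ is a closed ball. We write $\gamma f=\int f\,d\gamma$ and $\mathbb E[Z;E]=\mathbb E[Z\,I_E]$.

Let $S$ be separable, with metric $d\le1$. The *Kantorovich distance* between $\gamma,\gamma'\in\mathcal P(S)$ is the infimum of $\int d\,d\pi$ over couplings $\pi$ of $\gamma$ and $\gamma'$. It equals the supremum of $\gamma f-\gamma'f$ over 1-Lipschitz $f$, and it metrizes weak convergence (Dudley, 1989, Sections 11.3 and 11.8). We denote it by $W$ on $\mathcal P(\Theta)$, and by $\mathcal W$ on the space of probability measures on $(\mathcal P(\Theta),W)$.

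Let $P,Q$ be probability measures with densities $p,q$. The total variation distance is $\tau(P,Q)=\sup_S|P(S)-Q(S)|$. The *Hellinger distance* $h$ is defined by
$$h^2(P,Q)=1-\int\sqrt{pq}=\tfrac12\int(\sqrt p-\sqrt q)^2 .$$
It is a metric, $h^2$ is convex, and $h^2\le\tau$. The measures $|P-Q|$ and $(P-Q)^+$ have densities $|p-q|$ and $(p-q)^+$.

## 3. STATEMENT OF THEOREMS AND SHARPNESS OF THE BOUNDS

### 3.1. *Statement of Theorems*

ASSUMPTION 1: $\Theta$, $X$ and $Y$ are Borel subsets of complete separable metric spaces, the metric $d$ on $\Theta$ is bounded by 1, and $\Psi:\Theta\times X\to\mathcal P(Y)$ is Borel.

ASSUMPTION 2: $\Psi$ is continuous in total variation.

Assumption 1 is in force throughout. It asks slightly more than Feldman's separability, so that posteriors exist for infinite histories. Assumption 2 is his continuity hypothesis. We abbreviate $h_x(\theta,\theta')=h(\Psi(\theta,x),\Psi(\theta',x))$.

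Adjoin to $X$ a null action $*$, whose outcome distribution does not depend on $\theta$. A *policy* $\sigma$ is a sequence of Borel kernels choosing $x_t\in X\cup\{*\}$ given $(x_1,y_1,\dots,x_{t-1},y_{t-1})$. Given $\theta$ and the past, $y_t$ has distribution $\Psi(\theta,x_t)$. Let $P_\theta$ be the resulting distribution of the history $\omega=(x_1,y_1,x_2,\dots)$. For a prior $\mu$, let $\Gamma(\omega)$ be a Borel version of the posterior given $\omega$. Let $\varphi^\sigma(\mu)$ be its distribution under $\int P_\theta\,\mu(d\theta)$.

To *stop* is to play $*$ forever. Thus $\varphi^\sigma$ covers beliefs at fixed dates, beliefs at stopping times, and limit beliefs. Playing $x$ once and stopping gives Feldman's $\varphi(\mu,x)$. We call posterior revision *equicontinuous* if
$$\mu_n\Rightarrow\mu\quad\text{implies}\quad\sup_\sigma\mathcal W(\varphi^\sigma(\mu_n),\varphi^\sigma(\mu))\to0 .$$

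CONDITION I: For all $\theta_0\ne\theta_1$ and $\eta>0$, there is a neighborhood of $\theta_0$ on which
$$h_x(\theta,\theta_0)\le\eta\,h_x(\theta_1,\theta_0)\quad\text{for all }x\in X .$$

The condition allows uninformative actions. It forbids actions that separate $\theta_0$ from arbitrarily close neighbors about as well as from a fixed alternative.

For the converse we need one more assumption. Let $p,p_0,q$ be densities of $\Psi(\theta,x)$, $\Psi(\theta_0,x)$, $\Psi(\theta_1,x)$, and put $\Delta=\int\sqrt q\,(p^{1/4}-p_0^{1/4})^2$.

ASSUMPTION 3: For all $\theta_0\ne\theta_1$ there is $c>0$ such that $\Delta\ge c\,h_x^2(\theta,\theta_0)$ whenever $0<h_x(\theta_0,\theta_1)<c$ and $h_x(\theta,\theta_1)<c$.

This restricts only nearly uninformative actions, and it holds in each of the following cases.

- If $X$ is finite, it is vacuous for small $c$.
- If all likelihood ratios are bounded by $L$, then $(p^{1/4}+p_0^{1/4})^2\le4\sqrt{Lq}$. Hence $\Delta\ge h_x^2(\theta,\theta_0)/(2\sqrt L)$.
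- Suppose outcomes are normal, with a nonsingular covariance that does not depend on $\theta$. Put $\rho=\int\sqrt{pq}$ and $\rho_0=\int\sqrt{p_0q}$. Completing the square gives $\int\sqrt q\,(pp_0)^{1/4}=\sqrt{\rho\rho_0}\,(1-h_x^2(\theta,\theta_0))^{1/4}$. Hence $\Delta\ge\frac12\sqrt{\rho\rho_0}\,h_x^2(\theta,\theta_0)$, and $c=1/4$ works.

THEOREM 3.1.

(a) Condition I implies that posterior revision is equicontinuous.

(b) If $X$ is compact and Assumptions 2 and 3 hold, equicontinuity implies Condition I.

(c) Let $X$ be finite and let Assumption 2 hold. Posterior revision is equicontinuous if and only if, for each $x$, every level set of $\Psi(\cdot,x)$ with more than one point is open. For connected $\Theta$, this means that each $\Psi(\cdot,x)$ is one-to-one or constant.

*Proof.* See Section 4.

To obtain rates we use a quantitative form of Condition I.

ASSUMPTION 4: There are constants $M,m,\kappa\ge1$ and a Borel function $a:X\to[0,\infty)$ such that:

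(i) for $0<r\le R$, every Borel subset of $\Theta$ of diameter at most $R$ can be partitioned into at most $M(R/r)^m$ Borel sets of diameter at most $r$;

(ii) $a(x)\,d(\theta,\theta')\le h_x(\theta,\theta')\le\kappa\,a(x)\,d(\theta,\theta')$ for all $\theta,\theta',x$.

Part (i) holds for subsets of $\mathbb R^m$. Put $a(*)=0$, and call $A=\sum_ta(x_t)^2$ the *total information*. A policy has *fixed information* if some constant in $[0,\infty]$ equals $A$ almost surely under every $P_\theta$. Every predetermined sequence of actions has fixed information. When $a$ is constant on $X$, so does every adaptive policy with a fixed number of observations.

THEOREM 3.2. Under Assumption 4 there is a constant $C$, depending only on $M,m,\kappa$, such that (a) and (b) hold for all priors with $W(\mu,\mu')\le\delta$, where $0<\delta\le1/3$.

(a) For every policy with fixed information,
$$\mathcal W(\varphi^\sigma(\mu),\varphi^\sigma(\mu'))\le C\delta\sqrt{\log(1/\delta)} .$$

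(b) For every policy,
$$\mathcal W(\varphi^\sigma(\mu),\varphi^\sigma(\mu'))\le C\delta\sqrt{\log(1/\delta)\,\log\log(1/\delta)} .$$

(c) Neither order can be improved. There is a model with $\Theta=[0,1]$, compact $X$ and three outcomes, satisfying Assumptions 2 and 4, in which each bound is attained up to a constant factor for all small $\delta$.

*Proof.* See Section 4 for (a) and (b), and Example 2 for (c).

### 3.2. *Examples Showing That Total Variation Continuity Is Not Enough and That the Rates Are Attained*

**Example 1.** Let $\Theta=[-\frac12,\frac12]$, and let the only action have a normal outcome with mean $\theta^2$ and variance 1. Assumption 2 holds. Let $\sigma$ sample forever. The prior $\mu=\frac12(\delta_{-1/2}+\delta_{1/2})$ is never revised. Under $\mu_n=\frac12(\delta_{-1/2}+\delta_{1/2-1/n})$, $n\ge2$, the limit belief is a point mass. So $\mu_n\Rightarrow\mu$, while $\mathcal W(\varphi^\sigma(\mu_n),\varphi^\sigma(\mu))=1/2$.

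**Example 2.** Let $\Theta=[0,1]$, $Y=\{0,1,2\}$ and $X=\{(s,R):0\le s\le R\le1\}$. For $x=(s,R)$ put
$$g_x(\theta)=(s-\theta)^++(\theta-R)^+ .$$
Outcome 1 has probability $\theta^2/4$, outcome 2 has probability $g_x(\theta)^2/4$, and outcome 0 has the remaining probability, which is at least $1/2$. Assumption 2 holds. Since $g_x$ is 1-Lipschitz,
$$\tfrac14|\theta-\theta'|^2\le2h_x^2(\theta,\theta')\le(\tfrac14+\tfrac14+\tfrac12)|\theta-\theta'|^2 .$$
So Assumption 4 holds with $a=8^{-1/2}$ and $\kappa=2$.

The function $F(\gamma)=\min_c\int|\theta-c|\,\gamma(d\theta)$ is 1-Lipschitz for $W$. Its integral under $\varphi^\sigma(\mu)$ is the Bayes risk for absolute error loss. Hence $\mathcal W(\varphi^\sigma(\mu),\varphi^\sigma(\mu'))$, written $\mathcal W$ below, is at least the difference between the two Bayes risks. We take $\delta$ sufficiently small throughout.

*A fixed horizon.* Choose $n$ so that $\varepsilon=\delta\sqrt n$ lies between $100(3/4)^n$ and $200(3/4)^n$. This is possible because the ranges of $\delta$ for consecutive $n$ overlap. Put $r=n^{-1/2}$ and
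$$\mu=\varepsilon\delta_0+(1-\varepsilon)\delta_1,\qquad\mu'=\varepsilon\delta_r+(1-\varepsilon)\delta_1 .$$
Then $W(\mu,\mu')=\delta$. Play $(0,1)$ exactly $n$ times.

Under $\mu$, estimate 1 if outcome 1 ever occurs, and 0 otherwise. The risk is at most $(3/4)^n\le\varepsilon/100$. Under $\mu'$, on any history containing outcome 1, the posterior odds of $1$ against $r$ are at least $(1-\varepsilon)n(3/4)^n/\varepsilon>1$. The optimal estimate on such a history is 1. So the Bayes risk is at least $\varepsilon(1-r)(1-e^{-1/4})\ge\varepsilon/5$. Since $\log(1/\delta)\le n$,
$$\mathcal W\ge\tfrac16\delta\sqrt n\ge\tfrac16\delta\sqrt{\log(1/\delta)} .$$

*A stopping rule.* Put $K=\frac12\log(1/\delta)$ and $\varepsilon=r=e^{-K}$. With $\lambda$ denoting Lebesgue measure, let
$$\mu=\varepsilon\delta_0+(1-\varepsilon)\lambda,\qquad\mu'=\varepsilon\delta_r+(1-\varepsilon)\lambda .$$
Again $W(\mu,\mu')=\delta$. Let $I$ be the set of integers in $[K,e^K]$. For $t\in I$ define
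$$s_t=(Kt)^{-1/2},\qquad R_t=\Big(\frac{\log K}{9t}\Big)^{1/2},\qquad g_t=g_{(s_t,R_t)} .$$
Then $r\le s_t\le R_t\le1/3$ and $K/2\le\sum_I1/t\le K$. In particular $\sum_Is_t^2\le1$.

The policy plays $*$ before date $K$. It then plays $(s_t,R_t)$ at dates $t\in I$ for as long as the outcomes are 0. If the first nonzero outcome is a 2 and occurs at $t\in I$, it stops, and we write $T=t$. In every other case it plays $(0,1)$ forever, and the frequency of outcome 1 reveals $\theta$. We have
$$P_\theta(T=t)=\frac{g_t(\theta)^2}4\prod_{u\in I,\,u<t}\Big(1-\frac{\theta^2+g_u(\theta)^2}4\Big).\tag{3.1}$$

We first locate a median $c_t$ of the posterior under $\mu$ on $\{T=t\}$. The integral of (3.1) against $\mu$ over $[0,R_t]$ is at most $(\varepsilon+s_t)s_t^2/4\le s_t^3/2$. For $\theta\in[2R_t,3R_t]$, use $g_u(\theta)^2\le s_u^2+\theta^2$ and the inequality $1-v\ge e^{-2v}$ on $[0,\frac12]$. The product in (3.1) is then at least $\exp(-t\theta^2-\frac12)\ge e^{-1/2}/K$. So the integral over $[2R_t,3R_t]$ is at least $R_t^3/(8K)$. This exceeds $s_t^3/2$, because $(R_t/s_t)^3=(K\log K/9)^{3/2}$. Therefore $c_t\ge R_t$.

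The estimator that reports $c_t$ on $\{T=t\}$, and the revealed parameter otherwise, is optimal for $\mu$. Using it also for $\mu'$, and noting that $|c_t-r|\le c_t$, gives
$$\mathcal W\ge\varepsilon\sum_{t\in I}\big(P_0(T=t)-P_r(T=t)\big)c_t .$$
By (3.1), $P_0(T=t)\ge3s_t^2/16$. Also $\sum_{u<t}s_u\le2\sqrt{t/K}\le1/s_t$, so
$$\frac{P_r(T=t)}{P_0(T=t)}\le\Big(1-\frac r{s_t}\Big)^2\prod_{u<t}(1+rs_u)\le e^{-r/s_t}\le1-\frac r{2s_t} .$$
Consequently
$$\mathcal W\ge\frac{3\varepsilon r}{32}\sum_{t\in I}s_tR_t\ge\frac\delta{64}\sqrt{K\log K} .$$
This proves Theorem 3.2(c). ■

## 4. PROOF OF THEOREMS

### 4.1. *Lemmas on Couplings and Hellinger Distances*

Lemma 4.1 compares the posteriors of two coupled models. Lemmas 4.2 and 4.3 say that, under any policy, the ability of a history to separate two parameters is governed by
$$H(\theta,\theta')=\sum_th_{x_t}^2(\theta,\theta') .$$
Lemma 4.4 contains two elementary inequalities needed for the converse.

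LEMMA 4.1. Let $(\theta,\omega)$ and $(\theta',\omega')$ be random elements of $\Theta\times\Omega$ on one probability space, where $\Omega$ is a Borel space. Let $\Gamma(\omega)$ be the conditional distribution of $\theta$ given $\omega$, and $\Gamma'(\omega')$ that of $\theta'$ given $\omega'$. Put $E=\{\omega\ne\omega'\}$, $D=W(\delta_\theta,\Gamma(\omega))$ and $D'=W(\delta_{\theta'},\Gamma'(\omega'))$. Then
$$\mathbb E[W(\Gamma(\omega),\Gamma'(\omega'));E^c]\le\mathbb E[d(\theta,\theta');E^c]+\mathbb E[D+D';E] .$$

*Proof.* See Appendix. ■

LEMMA 4.2. For any policy, any $\theta,\theta'\in\Theta$ and any $u\ge0$,
$$\int_{\{H(\theta,\theta')\le u\}}\big(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}}\big)^2\le2u,\qquad|P_\theta-P_{\theta'}|\big(H(\theta,\theta')\le u\big)\le\sqrt{8u} .$$

*Proof.* See Appendix. ■

Say that Borel sets $B,B'\subset\Theta$ are *separated by* $(b,b')$ if, for all $x$,
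$$h_x(\cdot,b)\le\tfrac14h_x(b,b')\ \text{ on }B,\qquad h_x(\cdot,b')\le\tfrac14h_x(b,b')\ \text{ on }B' .$$
Under Assumption 4 this holds whenever $B$ and $B'$ lie within distance $d(b,b')/(4\kappa)$ of $b$ and $b'$, respectively.

LEMMA 4.3. Fix any policy and any prior $\mu$. Draw $\theta$ from $\mu$, then $\omega$ from $P_\theta$, then $\tilde\theta$ from $\Gamma(\omega)$. If $B,B'$ are separated by $(b,b')$, then for $u\ge0$,
$$\Pr\big(\theta\in B,\ \tilde\theta\in B',\ H(b,b')\ge u\big)\le\sqrt{\mu(B)\mu(B')}\;e^{-u/4} .$$

*Proof.* See Appendix. ■

LEMMA 4.4. (i) For $v,w\ge0$,
$$\sqrt{(v+w)/2}-(\sqrt v+\sqrt w)/2\ge(v^{1/4}-w^{1/4})^2/5 .$$
(ii) If $v,w\in[0,1]$ and $\sup_{N\ge1}|v^N-w^N|\le\eta\le1/8$, then $|v-w|\le8\eta(1-w)$.

*Proof.* See Appendix. ■

### 4.2. *Proof of Theorems and an Auxiliary Result*

Fix a policy and a coupling $\pi$ of $\mu$ and $\mu'$. Draw $(\theta,\theta')$ from $\pi$, and then $(\omega,\omega')$ from the standard maximal coupling of $P_\theta$ and $P_{\theta'}$. This can be done measurably, because the $\sigma$-field of histories is countably generated. Given $(\theta,\theta')$, the distribution of $\omega$ restricted to $E=\{\omega\ne\omega'\}$ is $(P_\theta-P_{\theta'})^+$, and symmetrically for $\omega'$.

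Conditionally on all of this, draw $\tilde\theta$ from $\Gamma(\omega)$ and $\tilde\theta'$ from $\Gamma'(\omega')$. Put
$$J=\mathbb E[d(\theta,\tilde\theta);E]=\mathbb E[D;E],\qquad J'=\mathbb E[d(\theta',\tilde\theta');E]=\mathbb E[D';E] .$$
On $E$ we have $W(\Gamma(\omega),\Gamma'(\omega'))\le D+d(\theta,\theta')+D'$. Lemma 4.1 therefore gives
$$\mathcal W(\varphi^\sigma(\mu),\varphi^\sigma(\mu'))\le\int d\,d\pi+2J+2J' .\tag{4.1}$$

For one period, the same coupling gives a slight refinement of the estimate of Demirci, Kara and Yüksel (2025), which contains Feldman's theorem.

PROPOSITION 4.5. Write $\tau=\tau(\Psi(\theta,x),\Psi(\theta',x'))$. For every coupling $\pi$ of $\mu$ and $\mu'$,
$$\mathcal W(\varphi(\mu,x),\varphi(\mu',x'))\le\int\big[(1-\tau)\,d(\theta,\theta')+3\tau\big]\,d\pi .$$
In particular, $\varphi$ is continuous under Assumption 2.

*Proof.* Couple the two outcomes maximally, so that $\Pr(E\mid\theta,\theta')=\tau$. Apply Lemma 4.1, and bound $D$, $D'$ and $W$ by 1 on $E$. Continuity follows from Skorokhod's representation and bounded convergence. ■

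*Proof of* THEOREM 3.1(a). Let $\mu_n\Rightarrow\mu$, and let $\sigma_n$ be any policies. Choose random elements $\theta_n\to\theta$ almost surely, with distributions $\mu_n$ and $\mu$. Use their joint distribution as $\pi$ and $\sigma_n$ as the policy, and write $E_n$ for the event $E$. By (4.1) it suffices to show that $J,J'\to0$.

Fix $\varepsilon>0$. A convergent sequence of tight laws with a tight limit is uniformly tight (Dudley, 1989, Theorem 11.5.3). So some compact $\Theta_0$ has probability greater than $1-\varepsilon$ under $\mu$ and every $\mu_n$.

By Condition I, each pair $b\ne b'$ has closed balls $B\ni b$ and $B'\ni b'$, of positive radius, which are separated by $(b,b')$ and satisfy $b'\notin B$. Finitely many products $B_i\times B_i'$, $i\le N$, cover the compact set $\{(b,b')\in\Theta_0^2:d(b,b')\ge\varepsilon\}$. Put $H_i=H(b_i,b_i')$, and choose $u$ with $Ne^{-u/4}<\varepsilon$.

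Let $\vartheta$ denote either $\theta$ or $\theta_n$. The corresponding posterior draw has the same distribution as $\vartheta$. By Lemma 4.3, the corresponding one of $J,J'$ is at most
$$\varepsilon+2\varepsilon+Ne^{-u/4}+\sum_{i\le N}\Pr(\vartheta\in B_i,\ H_i<u,\ E_n),$$
where $H_i$ is evaluated on the history generated by $\vartheta$.

Consider the $i$th term conditionally on $(\theta,\theta_n)$, along a convergent realization. If $\theta\notin B_i$, it is eventually zero, since $B_i$ is closed. If $\theta\in B_i$, then $\theta\ne b_i'$ and $h_x(\theta,b_i')\le\frac54h_x(b_i,b_i')$. Condition I then gives $\eta_n\to0$ such that, for large $n$,
$$h_x(\theta_n,\theta)\le\eta_nh_x(b_i,b_i')\quad\text{for all }x .$$
Hence $H(\theta,\theta_n)\le\eta_n^2u$ on $\{H_i<u\}$. By Lemma 4.2 the conditional probability is at most $\eta_n\sqrt{8u}$. Bounded convergence shows that $J$ and $J'$ have limit superior at most $4\varepsilon$. ■

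*Proof of* THEOREM 3.1(b). Fix $\theta_0\ne\theta_1$, a sequence $\theta_n\to\theta_0$, and actions $x_n$. Put $h_n=h_{x_n}(\theta_0,\theta_1)$. It suffices to show that, for each $\eta>0$, eventually $h_{x_n}(\theta_n,\theta_0)\le\eta h_n$.

Let $f:\Theta\to[0,1]$ be Lipschitz, equal to 1 near $\theta_0$ and to 0 at $\theta_1$. The function $F(\gamma)=\sqrt{\gamma f\,(1-\gamma f)}$ is a uniform limit of $W$-Lipschitz functions. So the maps $\mu\mapsto\int F\,d\varphi^\sigma(\mu)$ are equicontinuous. If $\nu$ is concentrated on $\{f=1\}$ and $P_\nu=\int P_\theta\,\nu(d\theta)$, Bayes' rule gives
$$\int F\,d\varphi^\sigma\big(\tfrac12\nu+\tfrac12\delta_{\theta_1}\big)=\tfrac12\int\sqrt{dP_\nu\,dP_{\theta_1}} .$$

Let $p,p_0,q$ be densities of the outcome of $x_n$ under $\theta_n,\theta_0,\theta_1$. Suppressing $n$, put
$$\rho=\int\sqrt{pq},\qquad\rho_0=\int\sqrt{p_0q},\qquad\bar\rho=\int(pp_0)^{1/4}\sqrt q .$$
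Let $\sigma$ play $x_n$ exactly $N$ times. Comparing $\nu=\delta_{\theta_n}$ with $\nu=\delta_{\theta_0}$ gives $\sup_N|\rho^N-\rho_0^N|\to0$.

Next compare $\nu=\frac12(\delta_{\theta_n}+\delta_{\theta_0})$ with $\nu=\delta_{\theta_0}$, and apply Lemma 4.4(i) to the $N$-fold product densities. Uniformly in $N$,
$$0\le\rho^N+\rho_0^N-2\bar\rho^N\le5\Big[\int\sqrt{dP_\nu\,dP_{\theta_1}}-\frac{\rho^N+\rho_0^N}2\Big]\to0 ,$$
where $\nu$ is the two-point mixture. Thus also $\sup_N|\bar\rho^N-\rho_0^N|\to0$.

Since $1-\rho_0=h_n^2$, Lemma 4.4(ii) gives $\eta_n\to0$ such that $|\rho-\rho_0|+|\bar\rho-\rho_0|\le\eta_nh_n^2$ for large $n$. Therefore
$$h_{x_n}^2(\theta_n,\theta_1)\le(1+\eta_n)h_n^2,\qquad\Delta=\rho+\rho_0-2\bar\rho\le2\eta_nh_n^2 .$$

Let $c$ be as in Assumption 3, and let $n$ be large. If $h_n=0$, the three outcome distributions coincide. If $0<h_n<c/2$, Assumption 3 gives $h_{x_n}^2(\theta_n,\theta_0)\le2\eta_nh_n^2/c$. If $h_n\ge c/2$, we use $\sup_xh_x(\theta_n,\theta_0)\to0$, which follows from Assumption 2 and compactness of $X$. Each case gives the required inequality. ■

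*Proof of* THEOREM 3.1(c). Assumption 3 holds, so equicontinuity is equivalent to Condition I. For an action with $h_x(\theta_0,\theta_1)>0$, the inequality in Condition I follows from Assumption 2. For an action with $h_x(\theta_0,\theta_1)=0$, it says that $\Psi(\cdot,x)$ is constant near $\theta_0$. This proves the first assertion. The second follows because level sets are closed. ■

*Proof of* THEOREM 3.2(a) *and* (b). Since $\mathcal W\le1$, we may assume that $\delta$ is smaller than a constant depending on $M,m,\kappa$. The letter $C$ denotes constants depending only on these numbers. Choose an optimal coupling $\pi$, so that $\int d\,d\pi\le\delta$. By (4.1) and symmetry, it suffices to bound $J$. Assumption 4 gives
$$A\,d(b,b')^2\le H(b,b')\le\kappa^2A\,d(b,b')^2\quad\text{for }b\ne b'.\tag{4.2}$$

*Step 1: a uniform bound on posterior error.* Partition $\Theta$ into $n\le M(4\kappa/\delta)^m$ cells $B_i$ of diameter at most $\delta/(4\kappa)$, and choose $b_i\in B_i$. Put $z^2=4\log(n/\delta)$, so that $z^2\le C\log(1/\delta)$. If $d(b_i,b_j)\ge\delta$, Lemma 4.3 gives
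$$\Pr\big(\theta\in B_i,\ \tilde\theta\in B_j,\ A\,d(b_i,b_j)^2\ge z^2\big)\le\sqrt{\mu(B_i)\mu(B_j)}\;\delta/n .$$
Since $\sum_{i,j}\sqrt{\mu(B_i)\mu(B_j)}\le n$, it follows that
$$d(\theta,\tilde\theta)\le2\delta+z/\sqrt A\tag{4.3}$$
outside an event of probability at most $\delta$.

*Step 2: fixed information.* If $A=0$, then $\Pr(E)=0$. If $A=\infty$, then $J\le3\delta$ by (4.3). Otherwise, Lemma 4.2 and (4.2) give $\Pr(E)\le\sqrt{8A}\,\kappa\delta$. Then (4.3) gives $J\le3\delta+\sqrt8\,\kappa z\delta$. This proves (a).

*Step 3: levels of information.* Now let the policy be arbitrary, and put $K=\lceil2\log_2(1/\delta)\rceil$. For small $\delta$ we have $2z\le K$, $z\delta\le1$ and $K^4\ge4\kappa$. Define
$$\Omega_0=\{A<4\},\qquad\Omega_k=\{4^k\le A<4^{k+1}\}\quad(1\le k<K).$$
For $b\in\Theta$, let $D_k(b)=d(b,\tilde\theta)$ if $\omega\in\Omega_k$ and $d(b,\tilde\theta)\le K2^{-k}$. Let $D_k(b)=0$ otherwise.

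Suppose (4.3) holds. On $\Omega_k$ we then have $d(\theta,\tilde\theta)\le\max(4\delta,K2^{-k})$, and on $\{A\ge4^K\}$ we have $d(\theta,\tilde\theta)\le3\delta$. Hence
$$J\le5\delta+\mathbb E\Big[\sum_{k<K}D_k(\theta);E\Big].\tag{4.4}$$

Let $Q_b$ be the distribution of $(\omega,\tilde\theta)$ when $\omega$ is drawn from $P_b$ and $\tilde\theta$ from $\Gamma(\omega)$. Put
$$e_k(b)=4^k\int D_k(b)^2\,dQ_b .$$
Densities satisfy $(p-p')^+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$. On $\Omega_k$ we have $H(\theta,\theta')\le4^{k+1}\kappa^2d(\theta,\theta')^2$. The Cauchy–Schwarz inequality and Lemma 4.2 therefore give
$$\mathbb E[D_k(\theta)I_E\mid\theta,\theta']\le6\kappa\,d(\theta,\theta')\sqrt{e_k(\theta)} .\tag{4.5}$$

We will show that, for all $b$ outside a set of $\mu$-measure at most $\delta$,
$$\sum_{k<K}\sqrt{e_k(b)}\le C\sqrt{K\log K} .\tag{4.6}$$
Since $\sum_kD_k\le1$, inequalities (4.4)–(4.6) then give $J\le C\delta\sqrt{K\log K}$, which proves (b).

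*Step 4: proof of* (4.6). The posterior error at level $k$ can be large only if the prior mass near $b$ changes rapidly around the scale $2^{-k}$. We bound the total of these changes.

Put $s=\lceil4\log_2K\rceil$, and for integers $j$ let
$$\ell_j=-\log\mu(B(b,2^{-j})) .$$
This sequence is nondecreasing and vanishes for $j\le0$. Partition $\Theta$ into $n'\le M2^{m(K+s)}$ cells of diameter at most $2^{-K-s}$. The cells of measure less than $\delta/n'$ have total measure at most $\delta$. Fix $b$ in any other cell. Then $\ell_{K+s}\le\log(n'/\delta)\le CK$. Define
$$V_k=2(\ell_{k+s}-\ell_{k-s})+20\log K\ \ge1 .$$
Each increment of $\ell$ occurs in at most $2s$ of the differences $\ell_{k+s}-\ell_{k-s}$. Therefore
$$\sum_{k<K}V_k\le4s\,\ell_{K+s}+20K\log K\le CK\log K .\tag{4.7}$$

Fix $1\le k<K$. Let $B=B(b,2^{-k-s})$ and $Q_B=\int Q_t\,\mu(dt\mid B)$. Suppose $\sqrt{V_k}\,2^{-k}\le R\le K2^{-k}$. The annulus $\{t:R<d(b,t)\le2R\}$ lies in $B(b,2^{s-k})$. Partition it into at most $M(16\kappa)^m$ sets $B_j'$ of diameter at most $R/(4\kappa)$, and choose $b_j'\in B_j'$.

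Because $2^{-k-s}\le R/(4\kappa)$, the sets $B$ and $B_j'$ are separated by $(b,b_j')$. On $\Omega_k$ we have $H(b,b_j')\ge4^kR^2\ge V_k$. Dividing the bound of Lemma 4.3 by $\mu(B)$ and summing over $j$ gives
$$Q_B\big(\Omega_k,\ R<d(b,\tilde\theta)\le2R\big)\le C\exp\Big(\frac{\ell_{k+s}-\ell_{k-s}}2-\frac{V_k}4\Big)=CK^{-5} .$$
At most $K$ such annuli account for the event $G_k=\{4^kD_k(b)^2>V_k\}$. Hence $Q_B(G_k)\le CK^{-4}$.

For $t\in B$ we have $H(b,t)\le4\kappa^24^{-s}$ on $\Omega_k$. By Lemma 4.2, $|P_b-P_t|(\Omega_k)\le6\kappa K^{-4}$. Since $G_k$ requires $\omega\in\Omega_k$, it follows that $Q_b(G_k)\le CK^{-4}$. As $4^kD_k(b)^2\le K^2$, we obtain
$$e_k(b)\le V_k\,P_b(\Omega_k)+CK^{-2} .$$
This also holds for $k=0$, because $D_0\le1$. The sets $\Omega_k$ are disjoint, so by the Cauchy–Schwarz inequality,
$$\sum_{k<K}\sqrt{e_k(b)}\le\Big(\sum_{k<K}V_k\Big)^{1/2}+C .$$
Now (4.7) gives (4.6). ■

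## 5. REMARKS ON APPLICATIONS

Let $F$ be a 1-Lipschitz function of the belief, such as the value of a terminal decision whose payoff is bounded and 1-Lipschitz in $\theta$. For any set $\Sigma$ of admissible policies, put $V(\mu)=\sup_{\sigma\in\Sigma}\int F\,d\varphi^\sigma(\mu)$. Under Assumption 4, $V$ has the modulus in Theorem 3.2(b), with a constant independent of $\Sigma$ and hence of the sampling budget. The same is true of the optimal discounted average of $F$ along the path of beliefs, uniformly in the discount factor, since truncating a policy gives another policy.

The theorem also controls discretization. If $\Theta\subset\mathbb R^m$ is bounded, every prior is within $O(N^{-1/m})$ of a prior with $N$ atoms. Under Assumption 4, this one replacement changes $\varphi^\sigma$ by $O(N^{-1/m}\sqrt{\log N\log\log N})$ for all policies at once.

The hypotheses are easy to check in regression models with standard normal errors. If $\Theta=X=[0,1]$ and the mean is $\theta x$, then $h_x^2=1-\exp(-x^2d^2/8)$. So Assumption 4 holds with $a(x)=x/4$ and $\kappa=\sqrt2$, although the action $0$ is uninformative. If slope and intercept are both unknown and range over a square, as in the type of problem studied by Kiefer and Nyarko (1989), a single action has line segments as level sets. Theorem 3.1(c), applied to that action, shows that equicontinuity fails.

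Three limitations should be noted. We have not proved that Condition I is necessary without Assumption 3. The rates in Theorem 3.2 are optimal for the class of models considered, and a particular model may do better. Finally, the results concern distributions of beliefs, so they do not by themselves bound values when payoffs depend directly on the actions taken.

## APPENDIX

*Proof of* LEMMA 4.1. The 1-Lipschitz functions from $\Theta$ to $[0,1]$ form a separable metrizable space under pointwise convergence. So there is a sequence $(f_j)$ of them with $W(\gamma,\gamma')=\sup_j(\gamma f_j-\gamma'f_j)$ for all $\gamma,\gamma'$. Fix $\varepsilon>0$. For $w\in\Omega$, let $f_w$ be the first member of the sequence for which
$$\Gamma(w)f_w-\Gamma'(w)f_w>W(\Gamma(w),\Gamma'(w))-\varepsilon .$$
Put
$$\xi=\Gamma(\omega)f_\omega-f_\omega(\theta),\qquad\xi'=\Gamma'(\omega')f_{\omega'}-f_{\omega'}(\theta') .$$
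Both have mean zero, and $|\xi|\le D$, $|\xi'|\le D'$. On $E^c$ we have $f_\omega=f_{\omega'}$, so
$$W(\Gamma(\omega),\Gamma'(\omega'))\le\varepsilon+\xi-\xi'+d(\theta,\theta') .$$
Finally, $\mathbb E[\xi-\xi';E^c]=-\mathbb E[\xi-\xi';E]\le\mathbb E[D+D';E]$. Let $\varepsilon\to0$. ■

The next two proofs use a common construction. For priors $\nu,\nu'$, let $P_\nu,P_{\nu'}$ be the distributions of the history, and let $Q$ be their average. For $t\ge0$, let $\mathcal G_t$ be generated by $(x_1,y_1,\dots,x_t,y_t,x_{t+1})$. Let $z_t,z_t'$ be the densities of $P_\nu,P_{\nu'}$ with respect to $Q$ on $\mathcal G_t$. Then $S_t=\sqrt{z_tz_t'}$ satisfies $S_0=1$ and $S_t\le1$. The densities converge almost surely to those on the full $\sigma$-field.

Let $\Pi_t,\Pi_t'$ be the two conditional distributions of $y_{t+1}$ given $\mathcal G_t$. The action kernels are the same under both priors, so
$$\mathbb E_Q[S_{t+1}\mid\mathcal G_t]=S_t\big(1-h^2(\Pi_t,\Pi_t')\big).\tag{A.1}$$

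*Proof of* LEMMA 4.2. Take $\nu=\delta_\theta$ and $\nu'=\delta_{\theta'}$. Let $H_t$ be the $t$th partial sum of $H(\theta,\theta')$. Since $H_{t+1}$ is $\mathcal G_t$-measurable, $T=\inf\{t\ge0:H_{t+1}>u\}$ is a stopping time. It satisfies $H_T\le u$ and $\{T=\infty\}=\{H(\theta,\theta')\le u\}$. By (A.1) and bounded convergence,
$$\mathbb E_QS_T=1-\mathbb E_Q\sum_{t<T}S_t\,h_{x_{t+1}}^2(\theta,\theta')\ge1-u .$$
The integral in the lemma is at most $\mathbb E_Q(\sqrt{z_T}-\sqrt{z_T'})^2=2-2\,\mathbb E_QS_T\le2u$. The second inequality follows by Cauchy–Schwarz, since $\int(\sqrt{dP_\theta}+\sqrt{dP_{\theta'}})^2\le4$. ■

*Proof of* LEMMA 4.3. We may assume $\mu(B)\mu(B')>0$. Take $\nu=\mu(\cdot\mid B)$ and $\nu'=\mu(\cdot\mid B')$, and write $x=x_{t+1}$. Where $S_t>0$, $\Pi_t$ is a mixture of the measures $\Psi(\theta,x)$, $\theta\in B$. By convexity of $h^2$, it is within $\frac14h_x(b,b')$ of $\Psi(b,x)$. The corresponding statement holds for $\Pi_t'$ and $b'$. Hence $h(\Pi_t,\Pi_t')\ge\frac12h_x(b,b')$.

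Let $H_t$ be the partial sums of $H=H(b,b')$. By (A.1), $S_te^{H_t/4}$ is a nonnegative supermartingale. Fatou's lemma gives
$$\int_{\{H\ge u\}}\sqrt{dP_\nu\,dP_{\nu'}}\le e^{-u/4} .$$
Given $\omega$, the variables $\theta$ and $\tilde\theta$ are independent with distribution $\Gamma(\omega)$. Also $\Gamma(B)=\mu(B)\,dP_\nu/dP_\mu$, and similarly for $B'$. So the probability in the lemma is
$$\mathbb E[\Gamma(B)\Gamma(B');H\ge u]\le\mathbb E\big[\sqrt{\Gamma(B)\Gamma(B')};H\ge u\big]=\sqrt{\mu(B)\mu(B')}\int_{\{H\ge u\}}\sqrt{dP_\nu\,dP_{\nu'}} .\quad■$$

*Proof of* LEMMA 4.4. (i) Put $\alpha=\sqrt v$ and $\beta=\sqrt w$, which we may assume are not both zero. The left side equals
$$\frac{(\alpha-\beta)^2/4}{\sqrt{(\alpha^2+\beta^2)/2}+(\alpha+\beta)/2}\ge\frac{(\alpha-\beta)^2}{5(\alpha+\beta)}\ge\frac{(\sqrt\alpha-\sqrt\beta)^2}5 .$$

(ii) Let $\alpha=\min(v,w)$, which we may assume is less than 1. Take $N=\lceil1/(2(1-\alpha))\rceil$. Then $\alpha^{N-1}\ge1-(N-1)(1-\alpha)\ge1/2$, so
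$$\eta\ge N\alpha^{N-1}|v-w|\ge\frac{|v-w|}{4(1-\alpha)} .$$
Since $1-\alpha\le1-w+|v-w|$ and $4\eta\le1/2$, the claim follows. ■
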